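\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\barHH}{\overline{\HH}}
\newcommand{\barBB}{\overline{\BB}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\defeq}{\coloneqq}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\LD}{LD}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Bad}{Bad}

\title{Sharp Bounds for Disambiguations of\\ Online Learnable Partial Concept Classes}
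\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheung, Hatami, Hatami, and Hosseini (ICALP '23) constructed partial concept classes on $n$ points, of Littlestone dimension at most $2$, all of whose extensions to total classes have VC dimension $\Omega(\log\log n)$. They asked whether this bound can be raised to $\Omega(\log n)$.

We show that it can, and we determine the leading constant. There are partial classes of Littlestone dimension $1$ all of whose extensions have VC dimension at least $(1-o(1))\log_2 n$. More generally, for Littlestone dimension $d$ we obtain $(1-o(1))\,d\log_2(n/d)$ as $n/d\to\infty$. This asymptotically matches the upper bound given by the Standard Optimal Algorithm.
\end{abstract}

\section{Introduction}

A promise about the data, such as a margin condition, can turn a hard classification task into an easy one. Alon, Hanneke, Holzman, and Moran~\cite{AHHM21} model such promises by \emph{partial concept classes} $\HH\subseteq\{0,1,\star\}^{\cX}$, in which the value $\star$ marks the points that the promise excludes. They proved that, just as for total classes, PAC learnability of $\HH$ is equivalent to finiteness of the VC dimension $\VC(\HH)$, and online learnability is equivalent to finiteness of the Littlestone dimension $\LD(\HH)$.

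One can try to dispense with the promise by replacing every $\star$ with $0$ or $1$. The resulting total class is called a \emph{disambiguation} of $\HH$; Section~\ref{sec:prelim} has the formal definitions. For an online learnable class on a finite domain, Littlestone's Standard Optimal Algorithm (SOA)~\cite{Lit88} limits the cost of doing so. All logarithms in this paper are in base $2$.

\begin{theorem}[{\cite{AHHM21}; see also \cite[Section 2.2]{CHHH23}}]\label{thm:SOA}
Let $1\le d\le n$. If $\HH\subseteq\{0,1,\star\}^{[n]}$ satisfies $\LD(\HH)\le d$, then SOA produces a disambiguation $\barHH$ with at most $\sum_{i=0}^d\binom ni$ concepts. In particular,
\[
\VC(\barHH)\le \LD(\barHH)\le d\log(en/d).
\]
\end{theorem}

Cheung, Hatami, Hatami, and Hosseini showed that some dependence on $n$ is unavoidable.

\begin{theorem}[{\cite[Theorem 1.6]{CHHH23}}]\label{thm:CHHH}
There are partial classes on $[n]$ of Littlestone dimension at most $2$ whose disambiguations all have VC dimension $\Omega(\log\log n)$.
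\end{theorem}

The two bounds are exponentially far apart, which led them to the following question.

\begin{problem}[{\cite[Problem 4.3]{CHHH23}}]\label{prob:log}
Does Theorem~\ref{thm:CHHH} hold with $\Omega(\log n)$ in place of $\Omega(\log\log n)$?
\end{problem}

Later work reduced the Littlestone dimension from $2$ to $1$. Blondal, Hatami, Hatami, Lalov, and Tretiak~\cite{BHHLT25} used a local Borsuk--Ulam theorem to obtain a class of Littlestone dimension $1$ with no disambiguation of finite Littlestone dimension. Bourneuf, Kiladjian, and Thomass\'e~\cite[Corollary 4]{BKT26} then ruled out finite VC dimension as well; their results are qualitative and rest on Ramsey theorems. In another direction, Pabbaraju~\cite{Pab26} optimized the counterexamples to the Alon--Saks--Seymour conjecture on which Theorem~\ref{thm:CHHH} is based. Substituting his graphs into the argument of~\cite{CHHH23} affects only the constant in front of $\log\log n$. To our knowledge, no lower bound of larger order was known for any constant Littlestone dimension.

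We answer Problem~\ref{prob:log} affirmatively by showing that Theorem~\ref{thm:SOA} is sharp, including its leading constant, for every $d$.

\begin{theorem}[Main Theorem]\label{thm:main}
For every $\varepsilon>0$ there is a constant $C$ such that, for all integers $d\ge1$ and $n\ge Cd$, there is a partial concept class $\HH_{n,d}\subseteq\{0,1,\star\}^{[n]}$ with $\LD(\HH_{n,d})=d$ whose disambiguations $\barHH$ all satisfy
\[
\LD(\barHH)\ \ge\ \VC(\barHH)\ \ge\ (1-\varepsilon)\,d\log(n/d).
\]
The class $\HH_{n,d}$ has at most $(n/d)^{Cd}$ concepts.
\end{theorem}

Thus, for the worst class of Littlestone dimension $d$ on $n$ points, the best disambiguation has VC dimension
\[
(1+o(1))\,d\log(n/d)\qquad\text{as } n/d\to\infty,
\]
uniformly in $d$, and the same holds for its Littlestone dimension. For $d=1$, the lower bound $(1-o(1))\log n$ should be compared with the upper bound $\log(n+1)$. It was shown in \cite[Theorem 1.12]{CHHH23} that the particular disambiguation produced by SOA can have VC dimension $\Omega(d\log(n/d))$. By Theorem~\ref{thm:main}, no other method has an asymptotically better worst case.

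\paragraph{Polynomial growth and forbidden patterns.}
A partial class has \emph{polynomial growth with parameter $d$} if its restriction to any $n$ points has a disambiguation of size $O(n^d)$. Such a disambiguation has VC dimension at most $d\log n+O(1)$. This estimate is also asymptotically sharp, and one infinite class witnesses this for all large $n$.

\begin{corollary}\label{cor:infinite}
For every $d\ge1$ there is a class $\HH_\infty\subseteq\{0,1,\star\}^{\N}$, of Littlestone dimension $d$ and of polynomial growth with parameter $d$, such that every disambiguation $\barHH$ satisfies $\VC(\barHH|_{[n]})\ge(d-o(1))\log n$ as $n\to\infty$.
\end{corollary}

Problem 4.4 of~\cite{CHHH23} concerns classes whose matrices avoid the pattern $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, in any order of rows and columns. By~\cite{BKT26}, these classes can require disambiguations of unbounded VC dimension. We determine the rate.

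\begin{corollary}\label{cor:pattern}
Every partial class on $[n]$ that avoids $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ has a disambiguation of VC dimension at most $\log(n+1)$. For some such classes, every disambiguation has VC dimension at least $(1-o(1))\log n$.
\end{corollary}

\paragraph{Classes with few concepts.}
The classes behind Theorem~\ref{thm:CHHH} have at most $n$ concepts. For $d=1$, those of Theorem~\ref{thm:main} have polynomially many, with an exponent that depends on $\varepsilon$. The simplest case of our construction shows that $n$ concepts suffice if one gives up the leading constant.

\begin{theorem}\label{thm:cube}
For every $n\ge3$ there is a class $\HH\subseteq\{0,1,\star\}^{[n]}$ with $|\HH|\le n$ and $\LD(\HH)=1$ whose disambiguations all have VC dimension greater than $\lfloor\log_3 n\rfloor/25$.
\end{theorem}

Here the points are the edges of a hypercube and the concepts are its faces. The proof takes half a page and already settles Problem~\ref{prob:log}.

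\paragraph{Shattering over large alphabets.}
Our proofs are elementary. In the case $d=1$ of Theorem~\ref{thm:main}, the concepts are the combinatorial boxes in $[q]^r$, and the domain has $q^{(1+o(1))r}$ points. A single label reveals a vertex of the box, and that vertex determines every other specified label. We show that if a disambiguation has VC dimension at most about $r\log q$, then its values reveal almost $\log q$ bits about a typical side of a suitably chosen box.

Passing from this many patterns to a shattered set by the Sauer--Shelah--Perles lemma would lose a constant factor. We avoid that loss by grouping the bits into symbols of a large alphabet and applying the following statement.

\begin{theorem}[Shattering after merging symbols]\label{thm:merge}
Let $g\ge3$ and $R\ge1$ be integers, let $|\Sigma|=2^{g^2}$, and let $A\subseteq\Sigma^R$ satisfy $|A|\ge4^{-R}|\Sigma|^R$. There are a set $I\subseteq[R]$ with $|I|\ge(1-4/g)R$ and maps $\varphi_j:\Sigma\to\{0,1\}^{g^2-2g}$, for $j\in I$, such that
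\[
\bigl\{(\varphi_j(a_j))_{j\in I}:\ a\in A\bigr\}=\bigl(\{0,1\}^{g^2-2g}\bigr)^I.
\]
\end{theorem}

The proof is a weighted form of the induction behind Pajor's lemma~\cite{Paj85}. Other extensions of the Sauer--Shelah--Perles lemma to larger alphabets appear in~\cite{KM78,Alo83,HL95}.

\section{Preliminaries and Background}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$, and $\Sym(\Omega)$ for the group of permutations of a set $\Omega$. A partial class is identified with the matrix that has one row for each concept and one column for each point. The restriction of $\HH$ to a set of points $Y$ is denoted by $\HH|_Y$.

\subsection{VC Dimension and Littlestone Dimension}

\begin{definition}[VC dimension]
A class $\HH\subseteq\{0,1,\star\}^{\cX}$ \emph{shatters} a finite set $Y\subseteq\cX$ if $\{0,1\}^Y\subseteq\HH|_Y$. The supremum of the sizes of the shattered sets is $\VC(\HH)$.
\end{definition}

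\begin{definition}[Littlestone dimension]
Take a complete binary tree in which each internal node carries a point of $\cX$ and has outgoing edges marked $0$ and $1$. The class $\HH$ \emph{shatters} the tree if, for each root-to-leaf path, some $h\in\HH$ maps the point at every internal node of the path to the mark of the next edge. The supremum of the heights of the shattered trees is $\LD(\HH)$.
\end{definition}

Every nonempty finite class satisfies $\VC(\HH)\le\LD(\HH)\le\log|\HH|$. We identify sets with their indicator functions, and use the following standard bound.

\begin{theorem}[Sauer--Shelah--Perles lemma~\cite{Sau72,She72}]\label{thm:SSP}
Let $k$ be a real number with $0<k\le M$. A family of subsets of $[M]$ of VC dimension at most $k$ has at most $\sum_{i\le k}\binom Mi\le(eM/k)^k$ members.
\end{theorem}

The next consequence is the counting step in the classical double sampling argument~\cite{VC71,HW87}, stated as a bound on an expectation.

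\begin{lemma}\label{lem:subsets}
Suppose that each $S\subseteq[M]$ is assigned a subset $W(S)\subseteq S$, and that the family $\cW=\{W(S):S\subseteq[M]\}$ has VC dimension at most $k$, where $0<k\le M$. Then a uniformly random $S\subseteq[M]$ satisfies
\[
\Ex|W(S)|\le k\log(eM/k).
\]
\end{lemma}
\begin{proof}
For $U\in\cW$ we have $\Pr[W(S)=U]\le\Pr[U\subseteq S]=2^{-|U|}$. By Jensen's inequality and Theorem~\ref{thm:SSP},
\[
2^{\Ex|W(S)|}\le\Ex 2^{|W(S)|}\le|\cW|\le(eM/k)^k.\qedhere
\]
\end{proof}

\subsection{Disambiguations}

\begin{definition}[Disambiguation~\cite{AHHM21}]
A class $\barHH\subseteq\{0,1\}^{\cX}$ \emph{disambiguates} $\HH\subseteq\{0,1,\star\}^{\cX}$ if, whenever $h\in\HH$ takes no value $\star$ on a finite set $Y$, we have $h|_Y\in\barHH|_Y$.
\end{definition}

On a finite domain, this says that each $h\in\HH$ has an \emph{extension} $\bar h\in\barHH$, meaning that $\bar h(y)=h(y)$ whenever $h(y)\ne\star$. Adding points on which every concept equals $\star$ does not change the Littlestone dimension, and a disambiguation of the enlarged class restricts to one of the original class. It therefore suffices to construct our classes on \emph{at most} $n$ points.

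\section{Proofs}

Section~\ref{sec:main} proves the main theorem and its corollaries, assuming Theorem~\ref{thm:merge}. Theorems~\ref{thm:cube} and~\ref{thm:merge} are proved in Sections~\ref{sec:cube} and~\ref{sec:merge}.

\subsection{Proofs of Theorem~\ref{thm:main} and Corollaries~\ref{cor:infinite} and~\ref{cor:pattern}}\label{sec:main}

Let $\Omega$ be an alphabet of size $q\ge2$, let $r,d\ge1$, and put $N=dr$. Split $[N]$ into $d$ \emph{groups} of $r$ coordinates each. A \emph{point of the group $G$} is a triple $(x^0,x^1,f)$ such that
\begin{itemize}
\item $x^0,x^1\in\Omega^G$ differ in exactly one coordinate $i\in G$, called the \emph{direction} of the point;
\item $f:\Omega\to\{0,1\}$ satisfies $f(x^0_i)=0$ and $f(x^1_i)=1$.
\end{itemize}
The domain $\cX$ consists of the points of all $d$ groups.

A \emph{box} is a product $Q=Q_1\times\dots\times Q_N$ of nonempty \emph{sides} $Q_i\subseteq\Omega$. Write $Q_G=\prod_{i\in G}Q_i$. The box defines a partial concept $h_Q$, whose value at a point of the group $G$ with direction $i$ is
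\[
h_Q(x^0,x^1,f)=
\begin{cases}
0&\text{if } x^0\in Q_G \text{ and } f\equiv0 \text{ on } Q_i,\\
1&\text{if } x^1\in Q_G \text{ and } f\equiv1 \text{ on } Q_i,\\
\star&\text{otherwise.}
\end{cases}
\]
Let $\BB=\BB_{q,r,d}$ be the class of all the concepts $h_Q$. Then
\begin{equation}\label{eq:size}
|\cX|\le d\cdot q^r\cdot rq2^q\qquad\text{and}\qquad|\BB|\le2^{qdr}.
\end{equation}
We will keep $q$ fixed and let $r$ grow, so the factor $rq2^q$ will be negligible next to $q^r$.

\begin{claim}\label{claim:LD}
If two concepts of $\BB$ take the same value in $\{0,1\}$ at a point of a group $G$, then they agree at every point of $G$ at which both are specified. Moreover, $\LD(\BB)=d$.
\end{claim}
\begin{proof}
Suppose that $h_Q(x^0,x^1,f)=b\in\{0,1\}$ at a point of $G$, so that $x^b\in Q_G$. Let $y'=(z^0,z^1,f')$ be a point of $G$, with direction $j$, such that $h_Q(y')\neq\star$. Then $f'$ is identically $h_Q(y')$ on $Q_j$, and $x^b_j\in Q_j$. Hence $h_Q(y')=f'(x^b_j)$. The right-hand side does not depend on $Q$, which proves the first assertion.

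It follows that no root-to-leaf path of a shattered tree contains two nodes carrying points of the same group, since only one of the two answers could be realized at the lower node. Thus $\LD(\BB)\le d$. Conversely, the one-element boxes shatter any set consisting of one point from each group.
\end{proof}

For $x\in\Omega^N$, $i\in[N]$, $v\in\Omega$, and $f:\Omega\to\{0,1\}$ with $f(x_i)=0$ and $f(v)=1$, let
\[
y(x,i,v,f)\defeq(x^0,x^1,f)\in\cX,
\]
where $x^0$ is the restriction of $x$ to the group containing $i$, and $x^1$ is obtained from $x^0$ by changing coordinate $i$ to $v$. Only one kind of unspecified entry will matter to us. Fix an integer $w\ge1$.

\begin{definition}[Near miss]
A \emph{near miss} is a tuple $(Q,x,i,v,f)$, where $Q$ is a box with all sides of size $w+1$, $x\in Q$, $i\in[N]$, $v\in\Omega\setminus Q_i$, and $f:\Omega\to\{0,1\}$ satisfies
\[
f(x_i)=0\qquad\text{and}\qquad f\equiv1\ \text{ on }\ (Q_i\setminus\{x_i\})\cup\{v\}.
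\]
Its \emph{direction} is $i$ and its \emph{weight} is $|f^{-1}(1)|$.
\end{definition}

In a near miss, $h_Q$ is unspecified at $y(x,i,v,f)$, but its value there would be $1$ if $x_i$ were exchanged for $v$ in the side $Q_i$.

Fix a disambiguation $\barBB$ of $\BB$, and for each box $Q$ fix an extension $\bar h_Q\in\barBB$ of $h_Q$. Among the near misses of direction $i$ and weight $\kappa$, let $p(i,\kappa)$ be the fraction for which $\bar h_Q(y(x,i,v,f))=0$.

An element $\gamma=(\gamma_1,\dots,\gamma_N)$ of $\Gamma\defeq\Sym(\Omega)^N$ acts coordinatewise on vectors and boxes. It acts on points by $\gamma\,y(x,i,v,f)=y(\gamma x,i,\gamma_i(v),f\circ\gamma_i^{-1})$, and on near misses in the same way. By the definition of the concepts,
\begin{equation}\label{eq:invariance}
h_{\gamma Q}(\gamma y)=h_Q(y)\qquad\text{for all } \gamma,\ Q,\ y.
\end{equation}
The action is transitive on the near misses of direction $i$ and weight $\kappa$. Indeed, in a coordinate $j\ne i$, such a near miss amounts to a partition of $\Omega$ into labelled parts of sizes $1$, $w$, and $q-w-1$. In coordinate $i$, it amounts to a partition into $\{x_i\}$, $\{v\}$, $Q_i\setminus\{x_i\}$, the other ones of $f$, and the other zeros of $f$, and the sizes of these parts are determined by $q$, $w$, and $\kappa$. Consequently, for every near miss $(Q,x,i,v,f)$ of weight $\kappa$ and a uniformly random $\gamma\in\Gamma$,
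\begin{equation}\label{eq:orbit}
\Pr_\gamma\bigl[\bar h_{\gamma Q}(\gamma\,y(x,i,v,f))=0\bigr]=p(i,\kappa).
\end{equation}

The key step is that a disambiguation of small VC dimension must fill most near misses with $1$.

\begin{lemma}\label{lem:near}
Let $\lambda\ge1$ and suppose that $\VC(\barBB)\le Nw/\lambda$. Then, for every integer $\kappa$ with $2w\le\kappa\le q-1$,
\[
\frac1N\sum_{i=1}^Np(i,\kappa)\le\frac{2\log(e\lambda)}{\lambda}.
\]
\end{lemma}
\begin{proof}
Choose a set $U\subseteq\Omega$ of size $\kappa+1$ and distinct symbols $c,\alpha_1,\dots,\alpha_w,\beta_1,\dots,\beta_w\in U$. For $\ell\in[w]$, let $f_\ell$ be the indicator function of $U\setminus\{\alpha_\ell\}$. For $(i,\ell)\in[N]\times[w]$, let $x^{i,\ell}\in\Omega^N$ have $\alpha_\ell$ in coordinate $i$ and $c$ in all other coordinates, and put
\[
y_{i,\ell}\defeq y(x^{i,\ell},i,\beta_\ell,f_\ell).
\]
These are $Nw$ distinct points. For $S\subseteq[N]\times[w]$, let $Q(S)$ be the box with sides
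\[
Q_i(S)=\{c\}\cup\{\alpha_\ell:(i,\ell)\in S\}\cup\{\beta_\ell:(i,\ell)\notin S\}.
\]
Every side has size $w+1$ and contains $c$. There are two cases for a pair $(i,\ell)$.
\begin{itemize}
\item If $(i,\ell)\notin S$, then $\beta_\ell\in Q_i(S)\subseteq U\setminus\{\alpha_\ell\}$, and so $h_{Q(S)}(y_{i,\ell})=1$.
\item If $(i,\ell)\in S$, then $(Q(S),x^{i,\ell},i,\beta_\ell,f_\ell)$ is a near miss of weight $\kappa$.
\end{itemize}
For $\gamma\in\Gamma$, define
\[
W_\gamma(S)\defeq\bigl\{(i,\ell):\ \bar h_{\gamma Q(S)}(\gamma y_{i,\ell})=0\bigr\}.
\]
The first case and~\eqref{eq:invariance} give $W_\gamma(S)\subseteq S$. For fixed $\gamma$, the points $\gamma y_{i,\ell}$ do not depend on $S$, so the family $\{W_\gamma(S)\}_S$ has VC dimension at most $\VC(\barBB)$. Lemma~\ref{lem:subsets}, with $M=Nw$ and $k=Nw/\lambda$, yields
\[
\Ex_S|W_\gamma(S)|\le\frac{Nw}{\lambda}\log(e\lambda)\qquad\text{for every }\gamma\in\Gamma.
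\]
On the other hand, the second case and~\eqref{eq:orbit} give
\[
\Ex_S\Ex_\gamma|W_\gamma(S)|=\Ex_S\sum_{(i,\ell)\in S}p(i,\kappa)=\frac w2\sum_{i=1}^Np(i,\kappa).
\]
The lemma follows by comparing the last two displays.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\varepsilon<1$.

\medskip\noindent\emph{Step 1: the parameters.}
Let $g=\lceil10/\varepsilon\rceil$ and $s=g^2$. Let $\Sigma$ be a set of size $2^s$, and let $\cT$ be the set of all functions $\Sigma\to\{0,1\}$. Choose an integer $\lambda\ge1$ with
\begin{equation}\label{eq:lambda}
\frac{2\log(e\lambda)}{\lambda}\le\frac1{2g|\cT|}.
\end{equation}
For a positive integer $t$, put
\[
m=st,\qquad w=\lambda m,\qquad q=w(2^m+1)+1.
\]
Since $q\le4\lambda m2^m$, we can fix $t$ so large that $\log q\le(1+1/g)m$. All the parameters chosen so far depend only on $\varepsilon$.

Given $n\ge Cd$, set
\[
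r=\left\lfloor\frac{\log(n/d)}{(1+2/g)m}\right\rfloor.
\]
If $C\ge q$ is large enough in terms of $\varepsilon$, then $rq2^q\le2^{rm/g}$ and $rm\ge(1-3/g)\log(n/d)$. By~\eqref{eq:size}, the class $\BB=\BB_{q,r,d}$ then has at most $d\,2^{(1+2/g)rm}\le n$ points and at most $(n/d)^{qd}\le(n/d)^{Cd}$ concepts. By Claim~\ref{claim:LD}, its Littlestone dimension is $d$. We will show that every disambiguation $\barBB$ satisfies
\begin{equation}\label{eq:goal}
\VC(\barBB)\ge(1-7/g)Nm.
\end{equation}
This suffices, because $Nm=drm\ge(1-3/g)\,d\log(n/d)$ and $(1-7/g)(1-3/g)\ge1-\varepsilon$. In proving~\eqref{eq:goal} we may assume that $\VC(\barBB)\le Nm=Nw/\lambda$, so Lemma~\ref{lem:near} applies.

\medskip\noindent\emph{Step 2: encoding arrays as boxes.}
Since $|\Sigma^t|=2^m$, there is a partition
\[
\Omega=\{c\}\sqcup P_\circ\sqcup\bigsqcup_{z\in\Sigma^t}P_z
\]
in which $P_\circ$ and all the sets $P_z$ have size $w$. Fix $v\in P_\circ$, and let $x=(c,\dots,c)\in\Omega^N$. For $j\in[t]$ and $\nu\in\cT$, define
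\[
f_{j,\nu}(u)=
\begin{cases}
0&\text{if }u=c,\\
1&\text{if }u\in P_\circ,\\
\nu(z_j)&\text{if }u\in P_z,\ z\in\Sigma^t,
\end{cases}
\]
and for $i\in[N]$ let $y_{i,j,\nu}\defeq y(x,i,v,f_{j,\nu})$. Given an array $a=(a_{ij})\in\Sigma^{[N]\times[t]}$ with rows $a_1,\dots,a_N\in\Sigma^t$, let $Q^a$ be the box whose $i$-th side is $\{c\}\cup P_{a_i}$. Note that $x\in Q^a$ for every $a$.

We would like the identity
\begin{equation}\label{eq:read}
\bar h_{\gamma Q^a}(\gamma y_{i,j,\nu})=\nu(a_{ij})
\end{equation}
to hold. Fix $a,i,j,\nu$, and choose $\gamma\in\Gamma$ uniformly at random.
\begin{itemize}
\item If $\nu(a_{ij})=0$, then $f_{j,\nu}\equiv0$ on the $i$-th side of $Q^a$, so $h_{Q^a}(y_{i,j,\nu})=0$. By~\eqref{eq:invariance}, the identity~\eqref{eq:read} holds for every $\gamma$.
\item If $\nu(a_{ij})=1$, then $(Q^a,x,i,v,f_{j,\nu})$ is a near miss of weight
\[
\kappa_\nu\defeq w\bigl(1+2^{m-s}|\nu^{-1}(1)|\bigr).
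\]
By~\eqref{eq:orbit}, the identity~\eqref{eq:read} fails with probability $p(i,\kappa_\nu)$.
\end{itemize}
Let $\Bad(\gamma,a)$ be the set of pairs $(i,j)\in[N]\times[t]$ for which~\eqref{eq:read} fails for at least one $\nu\in\cT$, and put $R=Nt$. Whenever $\nu\not\equiv0$, we have $2w\le\kappa_\nu\le q-1$. Hence a union bound, Lemma~\ref{lem:near}, and~\eqref{eq:lambda} show that, for every $a$,
\[
\Ex_\gamma|\Bad(\gamma,a)|\le t\sum_{\nu\not\equiv0}\sum_{i=1}^Np(i,\kappa_\nu)\le\frac R{2g}.
\]

\medskip\noindent\emph{Step 3: finding a shattered set.}
By averaging, we can fix $\gamma$ so that $\Ex_a|\Bad(\gamma,a)|\le R/(2g)$ for a uniformly random array $a$. By Markov's inequality, at least half of the arrays satisfy $|\Bad(\gamma,a)|\le R/g$. There are at most $2^R$ possibilities for $\Bad(\gamma,a)$. Therefore, for some $B\subseteq[N]\times[t]$ with $|B|\le R/g$, the set
\[
A\defeq\{a:\ \Bad(\gamma,a)=B\}
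\]
has size at least $2^{-R-1}|\Sigma|^R\ge4^{-R}|\Sigma|^R$.

Theorem~\ref{thm:merge}, applied to $A$, gives a set $I\subseteq[N]\times[t]$ with $|I|\ge(1-4/g)R$ and maps $\varphi_{ij}:\Sigma\to\{0,1\}^{s-2g}$ for $(i,j)\in I$. Let $\nu_{ijk}\in\cT$ be the $k$-th output bit of $\varphi_{ij}$. For every $a\in A$, $(i,j)\in I\setminus B$, and $k\in[s-2g]$, the identity~\eqref{eq:read} gives
\[
\bar h_{\gamma Q^a}(\gamma y_{i,j,\nu_{ijk}})=\nu_{ijk}(a_{ij}).
\]
As $a$ ranges over $A$, the right-hand sides run through all binary patterns indexed by these triples $(i,j,k)$. The corresponding points $\gamma y_{i,j,\nu_{ijk}}$ are therefore distinct and form a set shattered by $\barBB$. Their number is
\[
|I\setminus B|\,(s-2g)\ge(1-5/g)(1-2/g)Rs\ge(1-7/g)Nm.
\]
This proves~\eqref{eq:goal}, and with it the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:infinite}]
We take a disjoint union, as in~\cite{AHHM21,CHHH23}. For every sufficiently large $j$, Theorem~\ref{thm:main} gives a class of Littlestone dimension $d$ on the interval $\cX_j=\{2^j,\dots,2^{j+1}-1\}$ whose disambiguations have VC dimension at least $(d-o(1))j$ as $j\to\infty$. Give its concepts the value $\star$ outside $\cX_j$, and let $\HH_\infty$ be the union of these classes.

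In a tree shattered by $\HH_\infty$, every point lies in the same interval as the point at the root, because some concept is specified at both. Hence $\LD(\HH_\infty)=d$, and polynomial growth follows from Theorem~\ref{thm:SOA}. For large $n$, the set $[n]$ contains an interval $\cX_j$ with $j\ge\log n-2$. Every disambiguation of $\HH_\infty$ restricts to a disambiguation of the class on $\cX_j$, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pattern}]
A copy of $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ consists of two concepts that both equal $1$ at one point and take the values $0$ and $1$ at another. Every shattered tree of height $2$ provides such a pair. A class avoiding the pattern thus has Littlestone dimension at most $1$, and by Theorem~\ref{thm:SOA} it has a disambiguation with at most $n+1$ concepts. By the first assertion of Claim~\ref{claim:LD}, the classes $\BB_{q,r,1}$ avoid the pattern, and these are the classes used for $d=1$ in Theorem~\ref{thm:main}.
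\end{proof}

\subsection{Faces of the hypercube (Theorem~\ref{thm:cube})}\label{sec:cube}

Over a binary alphabet, Lemma~\ref{lem:subsets} can be applied directly. The other ingredient is the averaging argument familiar from hat guessing games (see~\cite{BHKL08}): a guess for the bit $x_i$ that does not depend on $x_i$ is wrong half of the time.

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Let $r=\lfloor\log_3n\rfloor$ and $\Omega=\{0,1\}$. Let $\FF$ be the restriction of $\BB_{2,r,1}$ to the points whose function $f$ is the identity. These points are the $r2^{r-1}\le3^r\le n$ edges of the cube $\{0,1\}^r$, and the boxes are its $3^r\le n$ faces. Claim~\ref{claim:LD} gives $\LD(\FF)\le1$. Equality holds because the two endpoints of an edge give it different labels.

Let $y(x,i)$ be the edge in direction $i$ at the vertex $x$. For $S\subseteq[r]$, let $Q(x,S)$ be the face through $x$ whose free coordinates are those in $S$. Fix a disambiguation $\overline{\FF}$ and an extension $\bar h_Q\in\overline{\FF}$ for each face $Q$, and define
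\[
W_x(S)\defeq\bigl\{i\in[r]:\ \bar h_{Q(x,S)}(y(x,i))\ne x_i\bigr\}.
\]
If $i\notin S$, then $h_{Q(x,S)}(y(x,i))=x_i$. Thus $W_x(S)\subseteq S$. If $i\in S$, then flipping $x_i$ changes neither the face $Q(x,S)$ nor the edge $y(x,i)$, so $i\in W_x(S)$ for exactly half of the vertices $x$. For independent uniformly random $x$ and $S$, it follows that
\[
\Ex_S\Ex_x|W_x(S)|=\Ex_S|S|/2=r/4.
\]
Fix $x$ with $\Ex_S|W_x(S)|\ge r/4$. The sets $W_x(S)$ arise by restricting members of $\overline{\FF}$ to the $r$ edges at $x$ and complementing a fixed set of coordinates. Their family therefore has VC dimension at most $\VC(\overline{\FF})$. If $\VC(\overline{\FF})\le r/25$, then Lemma~\ref{lem:subsets} gives $r/4\le(r/25)\log(25e)$. This is false, since $25e<68<2^{25/4}$.
\end{proof}

\subsection{Shattering after merging symbols (Theorem~\ref{thm:merge})}\label{sec:merge}

\begin{proof}[Proof of Theorem~\ref{thm:merge}]
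Put $b=g^2-2g$, $K=2^{g^2-g}$, and $\Lambda=2^{g+1}=2|\Sigma|/K$. Let $\varphi_1,\varphi_2,\dots$ be independent uniformly random functions $\Sigma\to\{0,1\}^b$. If $Z\subseteq\Sigma$ and $|Z|\ge K$, then
\begin{equation}\label{eq:onto}
\Pr\bigl[\varphi_j(Z)\ne\{0,1\}^b\bigr]\le2^b(1-2^{-b})^K\le2^be^{-2^g}\le\frac12,
\end{equation}
where the last step uses $2^g\ge(g-1)^2=b+1$.

Say that $A\subseteq\Sigma^R$ \emph{covers} a set $I\subseteq[R]$ if the map $a\mapsto(\varphi_j(a_j))_{j\in I}$ sends $A$ onto $(\{0,1\}^b)^I$. In particular, $A$ covers $\emptyset$ if and only if $A$ is nonempty. Define
\[
\Phi(A)\defeq\Ex\sum_{I\text{ covered by }A}\Lambda^{|I|}.
\]
We prove by induction on $R\ge0$ that every $A\subseteq\Sigma^R$, whatever its size, satisfies
\begin{equation}\label{eq:pajor}
\Phi(A)\ge|A|/K^R.
\end{equation}
For $R=0$, both sides equal $|A|\in\{0,1\}$. Let $R\ge1$, and for $z\in\Sigma$ put $A_z=\{a\in\Sigma^{R-1}:(a,z)\in A\}$. Condition on $\varphi_1,\dots,\varphi_{R-1}$. For $I\subseteq[R-1]$, let
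\[
Z_I\defeq\{z\in\Sigma:\ A_z\text{ covers }I\}.
\]
If $Z_I\ne\emptyset$, then $A$ covers $I$. If $\varphi_R(Z_I)=\{0,1\}^b$, then $A$ covers $I\cup\{R\}$.

We claim that the conditional expected contribution of the two sets $I$ and $I\cup\{R\}$ to the sum defining $\Phi(A)$ is at least $\Lambda^{|I|}|Z_I|/K$. This is trivial when $Z_I$ is empty. When $1\le|Z_I|\le K$, the set $I$ alone contributes $\Lambda^{|I|}$. When $|Z_I|>K$, the bound~\eqref{eq:onto} shows that the expected contribution of $I\cup\{R\}$ is at least $\Lambda^{|I|+1}/2=\Lambda^{|I|}|\Sigma|/K$. Summing over $I$ and removing the conditioning, we obtain
\[
\Phi(A)\ge\frac1K\,\Ex\sum_{I\subseteq[R-1]}\Lambda^{|I|}|Z_I|=\frac1K\sum_{z\in\Sigma}\Phi(A_z)\ge\frac{|A|}{K^R},
\]
which proves~\eqref{eq:pajor}.

For the set $A$ in the theorem, \eqref{eq:pajor} gives $\Phi(A)\ge2^{(g-2)R}$. There are only $2^R$ sets $I$. Hence, for some choice of the maps $\varphi_j$, some covered set $I$ satisfies $\Lambda^{|I|}\ge2^{(g-3)R}$. For this set,
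\[
|I|\ge\frac{g-3}{g+1}\,R\ge\Bigl(1-\frac4g\Bigr)R.\qedhere
\]
\end{proof}

\section{Concluding remarks}

Theorem~\ref{thm:main} determines the leading term of the cost of disambiguation. Its constant $C$ grows very rapidly as $\varepsilon\to0$, so the proof says little about the next term.

\begin{problem}
Are there partial classes on $[n]$ of Littlestone dimension $1$ whose disambiguations all have VC dimension at least $\log n-O(\log\log n)$?
\end{problem}

A gap also remains under the weaker hypothesis $\VC(\HH)=1$. Such a class on $[n]$ has a disambiguation of size $n^{O(\log n)}$~\cite{AHHM21}, and hence one of VC dimension $O(\log^2n)$. The size bound is optimal by~\cite{AHHM21,Pab26}, but we know of no superlogarithmic lower bound on the VC dimension.

\begin{problem}
Does every partial class on $[n]$ of VC dimension $1$ have a disambiguation of VC dimension $O(\log n)$?
\end{problem}

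\paragraph{Forbidding more patterns.}
Bourneuf, Kiladjian, and Thomass\'e~\cite[Theorem 3]{BKT26} force unbounded VC dimension even when all fully specified $2\times2$ submatrices are constant. Our classes do not meet this stronger requirement: they contain $\left[\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right]$, for example.

\begin{problem}
Can a partial class on $[n]$ whose fully specified $2\times2$ submatrices are all constant force VC dimension $\Omega(\log n)$ in every disambiguation?
\end{problem}

\end{document}
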